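\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\val}{val}
\newcommand{\symdiff}{\,\triangle\,}
\newcommand{\Ew}{E_{\mathrm w}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\Fp}{\overline{\mathbb F}_p}
\newcommand{\Zp}{\overline{\mathbb Z}_p}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
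\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{When Spectral Distortion Certifies Graph Reconstruction:
A Converse Bound for Almost All Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wasserstein distance between Laplacian spectra is small whenever
two graphs differ in few edges. Using it to score a reconstruction
presumes a converse, which cospectral graphs rule out in the worst
case. We prove a converse for almost all graphs. Withhold a small
constant fraction of the vertex pairs of a dense random graph. With
high probability, every completion with the correct spectrum is correct
on all but an $\varepsilon$ fraction of the withheld pairs. The
conclusion tolerates errors on the revealed pairs. It holds for the
Laplacian spectrum alone and for the adjacency spectrum alone, and it
covers dense stochastic block models. One spectrum thus recovers nearly
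all of $\Theta(n^2)$ unknown adjacencies, which is an approximate form,
with side information, of the conjecture that almost all graphs are
determined by their spectrum. We also locate the precision required.
Distortion below $(n+1)^{-n}$ certifies the completion, whereas
distortion $e^{-cn}$ is attained by completions that are essentially no
better than a random guess.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a graph reconstruction task, part of a graph is shown and the rest
has to be filled in. The answer is often scored by a distance between
spectra \cite{GHL,NetLSD}. Shen \cite{Shen} analyzed this practice for
language models, using the Wasserstein distance $\EMD$ between
Laplacian spectra. That paper proves
$\EMD\le\frac2n|E\symdiff E'|$ for edge sets $E,E'$ on $n$ vertices,
and gives a wrong reconstruction with $\EMD=0$.

An evaluator needs the opposite implication, from a perfect score to a
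nearly correct answer. Since it fails for some graphs, the question is
whether it holds for typical ones. When nothing is revealed and graphs
are compared up to isomorphism, its exact form is the open conjecture
of van Dam and Haemers that almost all graphs are determined by their
spectrum \cite{vDH}.

We prove the implication when a small constant fraction of the vertex
pairs is withheld. For a dense random graph, with high probability,
\emph{every} completion with $\EMD=0$ errs on at most an $\varepsilon$
fraction of the withheld pairs. Nothing is assumed about how the
completion was found. The same statement holds for the adjacency
spectrum. We also show that the implication survives a distortion of
$e^{-O(n\log n)}$ and fails completely at $e^{-cn}$.

The proof has an arithmetic part and an entropic part. The first shows
that a \emph{bounded number} of spectra, obtained by exchanging
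neighbors between two vertices, determine a typical graph up to
$e^{o(n^2)}$ possibilities. Each of these spectra belongs to a graph
with the original distribution. The second part uses this symmetry to
pass to a single spectrum. If one spectrum left a constant fraction of
the withheld pairs undecided, then all of them would leave a common
constant fraction undecided. At a suitable withholding rate those pairs
are nearly independent, and they carry more entropy than the first part
allows.

Prior work on spectral determination treats special graphs, special
mates, or richer invariants. Hammer and Kelmans \cite{HK} and Koval and
Kwan \cite{KK} give exponentially many graphs determined by the
Laplacian and the adjacency spectrum, respectively. Wang and Zhao
\cite{WZ} and Zhao \cite{Zhao} exclude mates of a random graph that
come from rational orthogonal matrices with small denominators. Xiang
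proves that almost every graph is determined by the adjacency spectra
of the graph \emph{and} its complement \cite{Xiang}, and by the
spectrum of a specially constructed matrix \cite{XiangNat}. To our
knowledge, no earlier result recovers a quadratic number of adjacencies
of a typical graph from its Laplacian or adjacency spectrum alone.
Several of our tools are borrowed. Neighbor exchange was used for
Laplacians by Christoffersen, Luh, Nguyen and Wang \cite{CLNW}. Walk
lattices and rational orthogonal matrices come from Wang and Xu
\cite{WX}, and their $\ZZ[x]$-module structure is studied in
\cite{LVW,Xiang}. We adapt the eigenvector argument of Tao and Vu
\cite{TV}, the short lists of primes of Nguyen and Wood \cite{NW}, and
the Fourier method of Hal\'asz \cite{Halasz}. Lemma~\ref{lem:gaps} is
an algebraic analogue of no-gaps delocalization \cite{RV}. The choice
of withholding rate follows the area and pinning arguments of coding
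theory \cite{AKB,Montanari}, and Lemma~\ref{lem:entropy} is related to
multiple description coding with no excess marginal rate \cite{ZB}.

\section{A Converse Bound for Reconstruction Distortion}
\label{sec:theory}

\subsection{Notation}

Let $G=(V,E)$ and $G'=(V,E')$ be simple graphs on $V=\{1,\dots,n\}$,
and put $N=\binom n2$. With $D$ and $A$ the degree and adjacency
matrices of $G$, fix $\alpha\in\{0,1\}$ and write
\[
L=\alpha D-A,\qquad \chi_G(x)=\det(x-L).
\]
Thus $\chi_G$ encodes the Laplacian spectrum if $\alpha=1$ and the
adjacency spectrum if $\alpha=0$. In terms of sorted Laplacian
eigenvalues, $\EMD(G,G')=\frac1n\sum_i|\lambda_i-\lambda_i'|$.

Fix $\kappa\in(0,\frac12]$. Under the law $\PP$, each pair $e$ is an
edge of $G$ independently with some probability
$p_e\in[\kappa,1-\kappa]$. A \emph{mask of rate $t$} is a set $S$ that
contains each pair with probability $t$, independently of the other
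pairs and of $G$. The \emph{prompt} $G_{S^c}$ records which pairs
outside $S$ are edges, and $\Ew=E\cap S$ is the set of withheld edges.
A \emph{completion} is a graph $G'$ with $E\symdiff E'\subseteq S$.

Throughout, $n$ is large, implied constants may depend on $\kappa$, and
\emph{whp} means with probability $1-o(1)$. Logarithms are natural. We
write $H$, $I$ and $\KL$ for entropy, mutual information and relative
entropy.

\subsection{The converse bound}

\begin{theorem}[Converse at zero distortion]
\label{thm:main}
For every $\varepsilon>0$ there is $t_0=t_0(\kappa,\varepsilon)>0$ with
the following property. Let $G\sim\PP$ and let $S$ be a mask of rate
$t\in[1/n,t_0]$. Then whp every graph $G'$ with $\chi_{G'}=\chi_G$
satisfies
\begin{equation}
|E\symdiff E'|\le\varepsilon|S|
+3\log(1/t)\,\bigl|(E\symdiff E')\setminus S\bigr|.
\label{eq:main}
\end{equation}
\end{theorem}

The last term counts disagreements with the prompt and vanishes for a
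completion. We deduce the theorem from the following bound, which is
proved in Sections~\ref{sec:cubes} and~\ref{sec:one}.

\begin{proposition}[Residual entropy]
\label{prop:res}
For every $\varepsilon>0$ there is
$t_1=t_1(\kappa,\varepsilon)\in(0,1)$ with the following property. Fix
$\eta>0$. For large $n$, every law $\mu\le\PP/\eta$ on graphs and every
mask $S$ of rate $t\in[1/n,t_1]$ satisfy
\[
\EE_S\,H_\mu(G\mid\chi_G,G_{S^c})\le\varepsilon tN.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t_0=\min\{\varepsilon/8,\frac\kappa6
t_1(\kappa,\varepsilon\kappa/48)\}$ and $\ell=3\log(1/t)$. Writing
$T=E\symdiff E'$, define
\[
\Delta(G,S)=\max_{G':\,\chi_{G'}=\chi_G}
\bigl(|T|-\ell\,|T\setminus S|\bigr).
\]
Generate $S$ from a mask $S'$ of rate $6t/\kappa$ by retaining each
pair with probability $\kappa/6$. Given $S'$, the expectation of
$\exp(|T|-\ell|T\setminus S|)$ is a product over $T$. A pair in $S'$
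contributes at most $\mathrm e\kappa/6+\mathrm et^3\le\kappa$, and a
pair outside $S'$ contributes $\mathrm et^3\le\kappa t^2$. Also
$\kappa^{|T|}\le\PP(G')/\PP(G)$.

Put $f=\chi_G$ and $y=G_{S'^c}$, and let $P(f,y)$ be the probability of
these values under $\PP$. Bounding the maximum by a sum gives
\begin{gather*}
\EE\bigl[\mathrm e^{\Delta}\mid G,S'\bigr]
\le\frac{P(f,y)}{\PP(G)}\,\Theta,\\
\Theta=\sum_{y'}t^{2|y\symdiff y'|}\frac{P(f,y')}{P(f,y)}.
\end{gather*}
Summation over $(f,y)$ shows $\EE_\PP\Theta\le(1+t^2)^N$. If
$\mu\le\PP/\eta$, then $\EE_\mu\log\Theta\le t^2N+\log(1/\eta)$.
Moreover $\KL(\mu\|\PP)\le\log(1/\eta)$, so the chain rule gives
\[
\EE_\mu\log\frac{P(f,y)}{\PP(G)}\le H_\mu(G\mid f,y)+\log(1/\eta).
\]
By Jensen's inequality and Proposition~\ref{prop:res} for $S'$,
\begin{equation}
\EE_\mu\EE_S\Delta\le\varepsilon tN/4+2\log(1/\eta).
\label{eq:mean}
\end{equation}
If the graphs with $\EE_S\Delta>\varepsilon tN/2$ had probability at
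least $\eta$, conditioning on them would contradict \eqref{eq:mean} for
large $n$. Since $\eta$ is arbitrary,
$\EE_S\Delta\le\varepsilon tN/2$ whp.

Changing one pair of $S$ changes $\Delta$ by at most $\ell$. By the
Efron--Stein inequality, the variance of $\Delta$ given $G$ is at most
$\ell^2tN=o(t^2N^2)$. Hence
$\Delta\le\frac34\varepsilon tN\le\varepsilon|S|$ whp.
\end{proof}

\begin{corollary}[Fidelity certificate]
\label{cor:cert}
For every $\varepsilon>0$ and every sufficiently small fixed $t>0$, whp
every completion with $\EMD(G,G')<(n+1)^{-n}$ contains at least
$(1-\varepsilon)|\Ew|$ withheld edges and at most $\varepsilon|\Ew|$
edges outside $E$.
\end{corollary}

\begin{proof}
Laplacian eigenvalues lie in $[0,n]$. Changing them one at a time shows
that corresponding coefficients of $\chi_G$ and $\chi_{G'}$ differ by
at most $n(n+1)^{n-1}\EMD<1$. They are integers, so
$\chi_G=\chi_{G'}$. Since $|\Ew|\ge\kappa|S|/2$ whp, it suffices to
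apply Theorem~\ref{thm:main} with $\varepsilon\kappa/2$.
\end{proof}

\subsection{The precision threshold}

A completion drawn from the model without using the spectrum makes
$\bar w=t\sum_e2p_e(1-p_e)$ errors on average. Exponentially small
distortion guarantees essentially nothing better. The exponent in
Corollary~\ref{cor:cert} is therefore optimal up to a factor
$O(\log n)$.

\begin{proposition}[Failure at finite precision]
\label{prop:precision}
Fix $t,\varepsilon\in(0,1)$ and put $c=\varepsilon^2\kappa t/10$. Whp
some completion has the same vertex degrees as $G$ and satisfies
\[
\EMD(G,G')\le\mathrm e^{-cn},\qquad
|E\symdiff E'|\ge(1-\varepsilon)\bar w.
\]
\end{proposition}

\begin{proof}
Let $\Phi(G)$ list the degrees and the integers
$\lfloor\mathrm e^{cn}\lambda_i\rfloor$. It takes at most
$\mathrm e^{2cn^2}$ values. Call $(G,S)$ bad if no such completion
exists, and let $b$ be the probability of this event. Obtain $G'$ by
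resampling $G$ on $S$. Given $S$ and $G_{S^c}$, the two graphs are
independent and identically distributed. By Cauchy--Schwarz, with
probability at least $b^2\mathrm e^{-2cn^2}$ both are bad and
$\Phi(G)=\Phi(G')$. This forces
$|E\symdiff E'|<(1-\varepsilon)\bar w$. As $\bar w\ge\kappa tN$, the
Chernoff bound gives that event probability at most
$\mathrm e^{-5cN}$. Hence $b=o(1)$.
\end{proof}

\section{Rigidity of Switching Cubes}
\label{sec:cubes}

We use the parameters
\begin{gather*}
m=\lceil\log^4n\rceil,\quad q=n^{1/10},\quad
r_0=\max\{200,\lceil6/\kappa\rceil\},\\
R=r_0+5,\qquad d=600R,\qquad s=2^d.
\end{gather*}
The last four depend only on $\kappa$.

\subsection{Switches}

For an ordered pair $\pi=(v,v')$ of distinct vertices, let
$u=e_v-e_{v'}$. Let $W_\pi$ be the set of other vertices adjacent to
exactly one of $v,v'$. A \emph{switch} at $w\in W_\pi$ replaces the
edge $vw$ by $v'w$, or conversely. Let $\cF_\pi$ record $G$ up to
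switches. It determines $W_\pi$ and the principal submatrix $L^\pi$ of
$L$ on $V\setminus\pi$. Given $\cF_\pi$, the bits $A_{vw}$,
$w\in W_\pi$, are independent and take each value with probability at
least $\kappa^2$. The switch that raises $A_{vw}$ adds to $L$ the
matrix
\begin{equation}
ug_w^\top+g_wu^\top-\alpha uu^\top,\qquad g_w=\alpha e_v-e_w.
\label{eq:switch}
\end{equation}
Cut $W_\pi$, in increasing order, into \emph{cells} of $m$ vertices,
ignoring any remainder.

\begin{definition}[Switching cube]
Take $\pi=(1,2)$ and split $V\setminus\pi$ into intervals
$V_1,\dots,V_d$ of nearly equal size. A \emph{cube} is a graph $G$ with
a second family of bits $A'_{vw}$, $w\in W_\pi$. For
$\omega\in\{0,1\}^d$, let $G^\omega$ be obtained from $G$ by the
switches that install the second family on every $V_i$ with
$\omega_i=1$. Under the law $\PP_\square$, the graph $G$ has law $\PP$
and the two families are independent and identically distributed given
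$\cF_\pi$.
\end{definition}

Our aim is Proposition~\ref{prop:cube}: the $s$ polynomials
$\chi_{G^\omega}$ nearly determine the cube.

\subsection{Null vectors have no gaps}

For a field $\FF$ and $\lambda\in\FF$, put
\[
\cN_\pi(\FF,\lambda)=
\{\xi\in\FF^V:(L-\lambda)\xi\in\spn(e_v,e_{v'},\one)\}.
\]

\begin{lemma}[No gaps]
\label{lem:gaps}
Whp the following hold.
\begin{enumerate}
\item[(i)] Every $W_\pi$ has at least $\sqrt n$ cells. For $\pi=(1,2)$,
every $V_i$ contains at least $\sqrt n$ cells.
\item[(ii)] For any set $J$ of $r_0m$ vertices and any $m$ disjoint
pairs avoiding $J$, one of the pairs has $|W_\pi\cap J|\ge3m$.
\item[(iii)] For all $\pi,\FF,\lambda$, restriction to any cell of
$W_\pi$ is injective on $\cN_\pi(\FF,\lambda)$. In particular this
space has dimension at most $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each vertex outside $\pi$ lies in $W_\pi$ independently with
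probability at least $\kappa$, so (i) follows from the Chernoff bound.
In (ii) there are at most $n^{(r_0+2)m}$ choices, and each fails with
probability $\mathrm e^{-\Omega(m^2)}$. We prove (iii) in three steps.

\emph{Zero patterns.} Consider at most $n^2$ integer polynomials of
degree at most $n$ with coefficients of size $n^{O(n)}$. As $\FF$ and
$\lambda$ vary, the set of those vanishing at $\lambda$ takes only
$n^{O(1)}$ values. To see this, discard the zero polynomials and factor
the others into contents and primitive irreducibles. There are at most
$n^3$ irreducibles, with coefficients $n^{O(n)}$ by Mignotte's bound.
Only $n^{O(1)}$ primes divide a content or the resultant of two
nonassociate irreducibles. Each such characteristic yields at most
$n^3+1$ patterns. In every other characteristic at most one irreducible
vanishes at $\lambda$, and it determines the pattern.

\emph{Forced edges.} Let $B(x)=[\,x-L\mid\one\,]$. Fix row and column
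sets $I,J$ of equal size, and $k$ distinct vertex pairs $zw$ whose
endpoints lie outside $I\cup J$. Condition on all other pairs. Then
$\det B_{I,J}$ is fixed, and
\[
\pm\det B_{I\cup z,J\cup w}=A_{zw}\det B_{I,J}+f_{zw}
\]
for fixed polynomials $f_{zw}$. Suppose that at some $(\FF,\lambda)$
the minor $\det B_{I,J}$ is nonzero and all $k$ bordered minors vanish.
Then $A_{zw}=0$ exactly when $f_{zw}(\lambda)=0$. By the first step,
this event has probability at most
\begin{equation}
n^{O(1)}(1-\kappa)^k.
\label{eq:forced}
\end{equation}

\emph{Injectivity.} Fix $\pi$, condition on the pairs meeting it, and
fix a cell $Z$. Put $U=V\setminus(Z\cup\pi)$ and
$r_1=\lceil\log^2n\rceil$. If the symmetric matrix
$B_{U,U}(\lambda)$ has corank $r$, it has a nonsingular principal
submatrix omitting $r$ indices. Apply \eqref{eq:forced} to the
$\binom r2$ pairs among these indices, and sum over the at most $n^r$
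choices and over $r>r_1$. Except with probability $n^{-\omega(1)}$, the
corank is at most $r_1$ for all $(\FF,\lambda)$.

Suppose $0\ne\xi\in\cN_\pi(\FF,\lambda)$ vanishes on $Z$. Whp, for
every $\pi$, the pair $(A_{zv},A_{zv'})$ takes all four values as $z$
ranges over $V\setminus\pi$. So $\xi$ is not supported on $\pi$, and
$\xi_w\ne0$ for some $w\in U$. Delete from $B(\lambda)$ the rows
$v,v',w$ and the columns in $Z$. Column $w$ is now a combination of the
other $|U|+2$ columns. Choose a column basis $J$ avoiding $w$, and a
row basis $I$ extending a basis of the rows in $U\setminus w$. Those
rows have rank at least $|U|-r_1-1$. Hence $|I\cap Z|\le r_1+3$, and
there are $n^{O(r_1)}$ possibilities for $(w,I,J)$. Apply
\eqref{eq:forced} to the pairs $zw$ with $z\in Z\setminus I$. The total
probability is at most
$n^{O(r_1)}(1-\kappa)^{m-r_1-3}=n^{-\omega(1)}$, which permits a union
bound over $\pi$ and $Z$.
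\end{proof}

We also need a standard Littlewood--Offord estimate.

\begin{lemma}[Anticoncentration]
\label{lem:lo}
Let $\Lambda$ be a commutative ring in which $1$ has additive order at
least $q$, possibly infinite. Let $\sigma_w$ be independent variables,
each taking two consecutive integer values, both with probability at
least $\kappa^2$. If the vectors $y_w\in\Lambda^r$ include
$k\ge\sqrt n$ disjoint bases, then $\sum_w\sigma_wy_w$ takes no value
with probability above $n^{-r/20}$.
\end{lemma}

\begin{proof}
Let $\theta:\Lambda^r\to\mathbb R/\ZZ$ be a Haar-random character of
the discrete additive group. By Fourier inversion, each probability is
at most $\EE\exp(-c\sum_w\|\theta(y_w)\|^2)$ for some $c=c(\kappa)>0$.
Keep only the $k$ bases and apply H\"older's inequality. On a basis,
the $r$ values of $\theta$ are independent and uniform on the circle or
on a cyclic subgroup of order at least $q$. For each of them,
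$\EE\exp(-ck\|\theta(y_w)\|^2)=O(q^{-1}+k^{-1/2})\le n^{-1/20}$.
\end{proof}

\subsection{Bounded multiplicities}

Let $\Zp$ be the valuation ring of an algebraic closure of
$\mathbb Q_p$, with $\val(p)=1$. For $p<q$ put
$k_p=\lceil\log_pq\rceil$ and $\tau_p=m^2k_p$.

Let $\Lambda$ be a field or a nonzero quotient of a valuation ring. A
\emph{frame} is a matrix over $\Lambda$ whose columns are independent
over the residue field. Let $\nu(\Lambda,\lambda)$ be the largest
number of columns of a frame $\Xi$ with $(L-\lambda)\Xi=0$. This is the
number of zero diagonal entries in the Smith form of $L-\lambda$ over
$\Lambda$.

\begin{lemma}[Multiplicity]
\label{lem:mult}
Whp $\nu(\Lambda,\lambda)<R$ for every $\lambda\in\Lambda$ and every
$\Lambda$ among $\CC$, the fields $\Fp$ with $p\ge q$, and the rings
$\Zp/p^{\tau_p}$ with $p<q$.
\end{lemma}

\begin{proof}
Given $(\Lambda,\lambda)$, call $\xi\in\Lambda^V$ \emph{$\pi$-null} if
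$\xi_v=\xi_{v'}=0$ and $(L-\lambda)\xi\in\Lambda u$. By
\eqref{eq:switch}, this property depends only on $\cF_\pi$. Column
operations on a null frame with $r$ columns produce a $\pi$-null frame
with $r-2$ columns. Call $\pi$ \emph{separated} if
$\zeta_v-\zeta_{v'}$ is a unit for some null vector $\zeta$ of
$L-\lambda$. In that case $\zeta^\top(L-\lambda)\xi=0$ gives
\begin{equation}
\sum_wA_{vw}\xi_w=0\quad\text{for every $\pi$-null }\xi.
\label{eq:orth}
\end{equation}
If $\nu(\Lambda,\lambda)\ge2$, Lemma~\ref{lem:gaps}(iii) shows that
every cell contains a separated pair.

\emph{Step 1: short lists.} Suppose that for each $\pi$ we are given a
list, determined by $\cF_\pi$, of at most $n^5$ pairs
$(\Lambda,\lambda)$ with $\Lambda$ as in Lemma~\ref{lem:lo}. We claim
that whp every pair that appears on all the lists has $\nu<r_0$.

For each $\pi$ and each listed pair, use $\cF_\pi$ to choose, if
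possible, a $\pi$-null frame with $r_0-2$ columns whose restriction to
each of at least $\sqrt n$ cells is a frame. By Lemma~\ref{lem:lo}, the
probability that some chosen frame satisfies \eqref{eq:orth} in all its
columns is at most $n^7n^{-(r_0-2)/20}=o(1)$. Now let a pair on all the
lists have $\nu\ge r_0$, and take a separated $\pi$. On the event of
Lemma~\ref{lem:gaps}, a frame was chosen for it, and that frame
satisfies \eqref{eq:orth}. This proves the claim.

\emph{Step 2: characteristic zero and large primes.} An eigenvalue of
$L$ of multiplicity at least three is an eigenvalue of every $L^\pi$.
Listing the latter gives $\nu(\CC,\lambda)<r_0$. By interlacing, the
complex roots of $f_\pi=\det(x-L^\pi)$ then have multiplicity at most
$r_0+1$.

Next list the roots of $f_\pi$ in $\Fp$ for all $p\ge q$ dividing the
discriminant of the squarefree part of $f_\pi$. This nonzero integer
has size $n^{O(n^2)}$, so the list has at most $n^4$ entries. If
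$\nu(\Fp,\lambda)\ge R$, then $\lambda$ is a root of every $f_\pi$
modulo $p$ with multiplicity at least $r_0+3$. It is therefore a
repeated root of the squarefree part and appears on every list,
contrary to Step~1.

\emph{Step 3: Jordan blocks at small primes.} We show that whp, for all
$p<q$ and $\lambda\in\Fp$, fewer than $r_0$ Jordan blocks of $L$ at
$\lambda$ have size at least $m$. Work with the pair
$(\Fp[y]/y^m,\lambda+y)$. Let $\mathcal V_\pi\subseteq\Fp^V$ be spanned
by the coefficients, in $y$, of the $\pi$-null vectors. If its
restriction to $W_\pi$ has dimension at least $m$, then
\eqref{eq:orth} determines $m$ of the bits $A_{vw}$ from the others.
Given $\cF_\pi$, this has probability at most $(1-\kappa^2)^m$. Take a
union bound over $\pi$, $p<q$ and the roots $\lambda$ of $f_\pi$. Whp
the restriction has dimension less than $m$ whenever $\pi$ is
separated.

Suppose there are $r_0$ blocks of size at least $m$. Then $\lambda$ is
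a root of every $f_\pi$. The Jordan chains give a null frame with $r_0$
columns whose coefficients span a space $\mathcal V$ of dimension
$r_0m$. Choose $r_0m$ coordinates $J$ on which $\mathcal V$ restricts
bijectively. There are at least $\sqrt n-r_0m\ge m$ disjoint separated
pairs avoiding $J$, so one of them has $|W_\pi\cap J|\ge3m$. A
$\pi$-null subframe with $r_0-2$ columns shows that
$\mathcal V_\pi\cap\mathcal V$ has codimension at most $2m$ in
$\mathcal V$. Its restriction to $W_\pi$ has dimension at least $m$, a
contradiction.

\emph{Step 4: powers of small primes.} Let $p<q$. For each root
$\bar\lambda\in\Fp$ of $f_\pi$, choose a minor $f\in\ZZ[x]$ of
$x-L^\pi$ of size $n-r_0-4$ whose reduction vanishes to the least order
at $\bar\lambda$. List $(\Zp/p^{k_p},\lambda')$ for all roots
$\lambda'\in\Zp$ of $f$. There are at most $n^3$ entries in total.

The order of vanishing is at most $m^2$. Indeed, the least order among
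the minors of $x-L$ of size $n-r_0$ is the sum of all but the $r_0$
largest Jordan block sizes. By Step~3 and Lemma~\ref{lem:gaps}(iii),
this sum is at most $m^2$. Expansion along the rows and columns in
$\pi$ places each such minor in the ideal generated by the minors of
$x-L^\pi$ of size $n-r_0-4$.

Suppose $\nu(\Zp/p^{\tau_p},\lambda)\ge R$ with $\lambda\in\Zp$. Its
residue $\bar\lambda$ is a root of every $f_\pi$. All minors of
$\lambda-L$ of size $n-r_0-4$ vanish modulo $p^{\tau_p}$, so
$\val f(\lambda)\ge\tau_p$. Since $f\not\equiv0\pmod p$, this valuation
is the sum of $\val(\lambda-\lambda')$ over the at most $m^2$ roots
with residue $\bar\lambda$, counted with multiplicity. One of them
satisfies $\lambda'\equiv\lambda\pmod{p^{k_p}}$. Hence
$(\Zp/p^{k_p},\lambda)$ is on every list and has $\nu\ge R$, contrary
to Step~1.
\end{proof}

\subsection{Generating the lattice}

From now on $\pi=(v,v')=(1,2)$. The lattice
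$M=\{y\in\ZZ^V:\alpha\one^\top y=0\}$ is invariant under $L$. Let
$M_{\mathbb R}$ be its real span, let $\Pi$ be the orthogonal
projection onto $\cH=M_{\mathbb R}\cap u^\perp$, and let
$C=\Pi L|_{\cH}$. For a cube, put $\sigma_w=A'_{vw}-A_{vw}$ and
\[
a_i=\sum_{w\in W_\pi\cap V_i}\sigma_wg_w\in M,\qquad b_i=\Pi a_i.
\]
Split the indices $1,\dots,d$ into three \emph{groups} of size $200R$.
Let $K\subseteq M$ be the $\ZZ[L]$-module generated by
$u,a_1,\dots,a_d$.

\begin{lemma}[Generation]
\label{lem:gen}
Whp under $\PP_\square$:
\begin{enumerate}
\item[(i)] for each group, the vectors $C^kb_i$ with $k\ge0$ and $i$ in
that group span $\cH$;
\item[(ii)] $|M/K|\le\exp(n^{6/5})$, and $M/K$ is generated by $m$
elements over $\ZZ[L]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $G$ satisfying Lemmas~\ref{lem:gaps} and~\ref{lem:mult}. The
$\sigma_w$ are then as in Lemma~\ref{lem:lo}.

\emph{A rank test.} Let $\Xi$ be a fixed frame with $r\le R$ columns
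over $\CC$, over $\Fp$ with $p\ge q$, or over $\Zp$ with $p<q$. Assume
that $\alpha\Xi_v=0$ and that its residue columns lie in one space
$\cN_\pi(\FF,\lambda)$. Form the matrix with rows $a_i^\top\Xi$, where
$i$ runs over one group. We claim that, with probability at least
$1-n^{-9}$, it has a nonzero $r\times r$ minor, of valuation at most
$Rk_p$ in the third case.

Expose $r$ of the rows in turn. If the leading minor of size $j-1$ is
nonzero, expansion along row $j$ writes the next one as
$\gamma\,a_i^\top\xi$. Here $\gamma$ divides the previous minor, and
$\xi$ is a combination of columns of $\Xi$ with nonzero residue. By
Lemma~\ref{lem:gaps}, $\xi$ has a unit coordinate in each cell. Since
$a_i^\top\xi=-\sum_{w\in W_\pi\cap V_i}\sigma_w\xi_w$,
Lemma~\ref{lem:lo} shows that it vanishes, modulo $p^{k_p}$ in the
third case, with probability at most $n^{-1/20}$. A group contains
$200$ disjoint batches of $r$ rows. All of them fail with probability
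at most $(Rn^{-1/20})^{200}\le n^{-9}$. We use this test at most $n^5$
times.

\emph{Part (i).} An eigenvector of $C$ satisfies
$(L-\lambda)\xi\in\mathbb Ru$, so each eigenspace has dimension at most
$R$. The map $\xi\mapsto\xi-\alpha\xi_v\one$ embeds it in
$\cN_\pi(\CC,\lambda)$ and preserves the values
$a_i^\top\xi=b_i^\top\xi$. By the test, no eigenvector is orthogonal to
all the $b_i$ of a group. As $C$ is symmetric, (i) follows.

\emph{Large primes.} By (i), $u$ and the $a_i$ of the first group
generate a $\ZZ[L]$-submodule of finite index in $M$. It is spanned by
vectors of length $n^{O(n)}$, so its index is $n^{O(n^2)}$ and has at
most $n^3$ prime factors. Condition on the first group. No other prime
divides $|M/K|$. We apply the test to the second group.

Over any commutative ring $\Lambda$, the linear functionals on
$\Lambda\otimes M$ that kill the image of $L-\lambda$ correspond to the
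vectors $\xi\in\Lambda^V$ with
\begin{equation}
\alpha\xi_v=0,\qquad(L-\lambda)\xi\in\alpha\Lambda\one.
\label{eq:dual}
\end{equation}
Let $p\ge q$ be one of the primes above and let $\lambda\in\Fp$ be a
root of $\chi_G$. The solutions of \eqref{eq:dual} form a space of
dimension at most $\nu(\Fp,\lambda)+1\le R$. By the test, no nonzero
solution kills all the $a_i$. Thus $L-\lambda$ is onto on
$\Fp\otimes(M/K)$ for every root $\lambda$. Since $\chi_G(L)=0$, the
prime $p$ does not divide $|M/K|$.

\emph{Small primes.} Let $p<q$ and let $\lambda\in\Zp$ be a root of
$\chi_G$. The modules below are defined over a finite extension of
$\ZZ_p$, and we normalize length so that $\Zp/p$ has length one. Take
the Smith form of $L-\lambda$ on $\Zp\otimes M$. By \eqref{eq:dual} and
Lemma~\ref{lem:gaps}(iii), at most $m$ diagonal entries are nonunits.
Suppose $r$ entries are divisible by $p^{\tau_p}$. Their coordinate
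functionals form a frame satisfying \eqref{eq:dual} modulo
$p^{\tau_p}$, so $r\le\nu(\Zp/p^{\tau_p},\lambda)+1\le R$.

By the test, the quotient of these $r$ summands of the cokernel by the
images of the $a_i$ has length at most $Rk_p$. The other summands have
total length at most $m\tau_p$. So, with $T=\Zp\otimes(M/K)$, the
module $T/(L-\lambda)T$ has length at most $(m^3+R)k_p$. Filtering $T$
by the partial products of $\prod_i(L-\lambda_i)=0$ bounds its length
by $n(m^3+R)k_p$. As $k_p\log p\le\log n$,
\[
\log|M/K|\le qn(m^3+R)\log n\le n^{6/5}.
\]
Finally, \eqref{eq:dual} and Lemma~\ref{lem:gaps}(iii) show that
$M/\mathfrak mM$ has dimension at most $m$ for every maximal ideal
$\mathfrak m$ of $\ZZ[x]$. By Nakayama's lemma and the Chinese
remainder theorem, the finite module $M/K$ has $m$ generators.
\end{proof}

\subsection{Counting cubes with the same spectra}

\begin{proposition}[Cube rigidity]
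\label{prop:cube}
There is a set $\mathcal G$ of cubes with
$\PP_\square(\mathcal G)=1-o(1)$ in which at most $\exp(n^{3/2})$ cubes
share any given tuple $(\chi_{G^\omega})_{\omega\in\{0,1\}^d}$.
\end{proposition}

\begin{proof}
By \eqref{eq:switch}, the matrix of $G^\omega$ is
$L+\sum_i\omega_i(ub_i^\top+b_iu^\top)$. Put $c=u^\top Lu/2$,
$\beta=\Pi Lu$, $f=\det(x-C)$ and $F=\adj(x-C)$. With
$\beta_\omega=\beta+2\sum_i\omega_ib_i$, the Schur complement formula
on $\mathbb Ru\oplus\cH$ reads
\[
x^{-\alpha}\chi_{G^\omega}=(x-c)f-\tfrac12\beta_\omega^\top F\beta_\omega.
\]
Second and first differences in $\omega$ therefore determine
\begin{equation}
b_i^\top Fb_j\ \ (i\ne j)
\quad\text{and}\quad(\beta+b_i)^\top Fb_i.
\label{eq:data}
\end{equation}

\emph{Recovering $f$.} Let $g$ be the determinant of
$(b_i^\top Fb_j)$ with $i\in\{1,2\}$ and $j\in\{3,4\}$. Diagonalizing
$C$ and applying Cauchy--Binet shows that $f$ divides $g$. We check
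that $g\ne0$ whp. With $B_k=(b_i^\top C^kb_j)$ on the same indices,
\[
g/f^2=\det(B_0x^{-1}+B_1x^{-2}+\cdots).
\]
Condition on the pairs meeting $\pi$ and on the $\sigma_w$. Then $B_0$
is fixed. Up to fixed terms, the entries of $B_1$ are
$-\sum\sigma_w\sigma_zA_{wz}$, summed over $w\in W_\pi\cap V_i$ and
$z\in W_\pi\cap V_j$. They are independent. Whp each sum has at least
$\sqrt n$ nonzero coefficients, and then its atoms are $o(1)$ by
Lemma~\ref{lem:lo}. If $B_0\ne0$, the coefficient $\tr(\adj(B_0)B_1)$
of $x^{-3}$ is nonzero whp. If $B_0=0$, the coefficient $\det B_1$ of
$x^{-4}$ is nonzero whp.

Let $\mathcal G$ consist of the cubes with $g\ne0$ that satisfy
Lemma~\ref{lem:gen}. Given the tuple, there are at most $4^n$ choices
for the monic divisor $f$ of $g$. There are $2^{O(n)}$ choices for the
edges meeting $\pi$ and the second family of bits, and these fix $c$,
$a_i$ and $b_i$. Fix all these choices and one cube in $\mathcal G$
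realizing them. We count the other such cubes, marking their data by
primes.

\emph{An isometry.} By \eqref{eq:data},
$b_i^\top C^kb_j=b_i^\top C'^kb_j$ for all $k$ and all $i\ne j$. For
$l=1,2,3$, define $Q_l$ on $\cH$ by $C^kb_i\mapsto C'^kb_i$, with $i$
in group $l$. This is well defined: the image of a linear relation is
orthogonal to the vectors $C'^kb_j$ of another group, which span $\cH$.
The same identities give
\[
Q_1^\top Q_2=Q_1^\top Q_3=Q_2^\top Q_3=\mathrm{Id}.
\]
So the three maps equal one orthogonal map $Q$, with $QC=C'Q$ and
$Qb_i=b_i$ for every $i$. The second part of \eqref{eq:data} now gives
$(Q\beta-\beta')^\top F'b_i=0$ for all $i$, hence $Q\beta=\beta'$.
Extend $Q$ to $M_{\mathbb R}$ by $Qu=u$. Then $L'=QLQ^{-1}$ on
$M_{\mathbb R}$, so $Q$ determines the second cube. Also $Qa_i=a_i$,
and hence $QK=K'$.

\emph{Counting isometries.} The lattice $Q^{-1}M$ has integral inner
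products and contains $K$, so it lies in the dual lattice $K^*$. The
Gram determinant of $M$ is at most $n$, so
$|K^*/K|\le n\exp(2n^{6/5})$. The submodule $Q^{-1}M/K\cong M/K'$ has
$m$ generators. Thus there are at most $|K^*/K|^m$ choices for
$Q^{-1}M$. Each admits at most $n^{O(n)}$ isometries onto $M$, because
$M$ has a basis among its $O(n^2)$ vectors of squared length at most
two. The total count is $\exp(O(mn^{6/5}))\le\exp(n^{3/2})$.
\end{proof}

\section{From Many Spectra to One}
\label{sec:one}

\subsection{An entropy inequality}

Suppose each of several observations leaves a posterior close to a
product measure, and many coordinates are undecided under all of them.
The next lemma shows that the observations cannot jointly determine the
signal.

\begin{lemma}[Common undecided coordinates]
\label{lem:entropy}
Let $X\in\{0,1\}^j$ and $\cR$ be random variables with finite ranges.
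Let $Y_1,\dots,Y_s$ be functions of $(X,\cR)$ and let $Y_0$ be
constant. For $0\le i\le s$, let $\phi_i$ be a product measure on
$\{0,1\}^j$ determined by $(Y_i,\cR)$, and put
\[
\Gamma_i=\EE\log\frac1{\phi_i(X)}-H(X\mid Y_i,\cR).
\]
For $0<\gamma\le\frac12$, let $U$ be the set of coordinates at which
all the $\phi_i$ have mean in $[\gamma,1-\gamma]$, and let
$\theta=\EE|U|/j$. Then
\[
H(X\mid Y_1,\dots,Y_s,\cR)+\sum_{i=0}^s\Gamma_i
\ge(\gamma\theta/\mathrm e)^{s+2}j.
\]
\end{lemma}

\begin{proof}
Assume $\theta>0$. All entropies in this proof are conditional on
$\cR$. Put $\delta=(\gamma\theta/\mathrm e)^{s+1}$ and
$r=\theta\delta j$. Let $Z$ contain each element of $U$ independently
with probability $\delta$, and obtain $X'$ by flipping $X$ on $Z$. A
bit of mean $z$ has entropy between $z\log(1/z)$ and
$z\log(\mathrm e/z)$. By subadditivity and concavity,
\[
H(Z\mid X)\ge r\log\frac1\delta,\qquad
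H(Z)\le r\log\frac{\mathrm e}{\theta\delta}.
\]
Thus $I(X;Z)\le r\log(\mathrm e/\theta)$, and
\begin{equation}
H(X')\ge H(X\mid Z)\ge H(X)-r\log(\mathrm e/\theta).
\label{eq:lower}
\end{equation}
Each flip changes $\log\phi_i$ by at most $\log(1/\gamma)$. Since
entropy is at most cross-entropy,
\begin{equation}
H(X'\mid Y_i)\le H(X\mid Y_i)+\Gamma_i+r\log(1/\gamma).
\label{eq:upper}
\end{equation}
The case $i=0$ gives
\begin{align*}
H(X\mid X')&=H(X)+H(Z\mid X)-H(X')\\
&\ge r\log(\gamma/\delta)-\Gamma_0.
\end{align*}
For $i\ge1$ we have $H(Y_i)=H(X)-H(X\mid Y_i)$, so \eqref{eq:lower} and
\eqref{eq:upper} give
\begin{align*}
H(Y_i\mid X')&=H(Y_i)+H(X'\mid Y_i)-H(X')\\
&\le\Gamma_i+r\log\bigl(\mathrm e/(\gamma\theta)\bigr).
\end{align*}
Insert both estimates into
\[
H(X\mid X')\le H(X\mid Y_1,\dots,Y_s)+\sum_{i=1}^sH(Y_i\mid X').
\]
By the choice of $\delta$, the left side of the asserted inequality is
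at least $r\log(\mathrm e/\theta)\ge r$, which suffices.
\end{proof}

\subsection{Cubes under a change of measure}

\begin{lemma}[Doubling]
\label{lem:double}
For every law $\mu\le\PP/\eta$ there is a law $\mu_\square$ on cubes
such that:
\begin{enumerate}
\item[(i)] each $G^\omega$ has law $\mu$;
\item[(ii)] $\EE\prod_\omega\varphi(G^\omega)\ge(\EE_\mu\varphi)^s$ for
every function $\varphi\ge0$;
\item[(iii)] $\KL(\mu_\square\|\PP_\square)\le s\log(1/\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Encode $G\sim\mu$ by $\cF_\pi$ and the $d$ blocks of bits
$(A_{vw})_{w\in W_\pi\cap V_i}$. For $i=1,\dots,d$, draw a second copy
of block $i$, conditionally independent of the first and with the same
conditional law, given everything else drawn so far. The two halves of
the new partial cube each have the law of the previous one, which gives
(i). By Cauchy--Schwarz, the expected product at each step is at least
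the square of the previous one, which gives (ii). Applied to $\PP$, the
construction yields $\PP_\square$. By the chain rule, each step at most
doubles the relative entropy, which gives (iii).
\end{proof}

\subsection{The residual entropy}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
First let $S$ be a uniformly random set of $j$ of the
$N'=\binom{n-2}2$ pairs avoiding $\pi$, and let $e$ be uniform in $S$.
Write $X=(X_e)_{e\in S}$ for the edge indicators on $S$, and define
\begin{align*}
h_j&=\EE_{S,e}H_\mu(X_e\mid\chi_G,G_{S^c}),\\
\bar h_j&=\tfrac1j\,\EE_SH_\mu(X\mid\chi_G,G_{S^c}).
\end{align*}
Conditioning reduces entropy, so $h_j$ is nondecreasing. The chain rule
gives $j\bar h_j=h_1+\dots+h_j$. Hence $\bar h_j\le h_j\le\log2$ and
\begin{equation}
\bar h_j-\bar h_{j-1}=\frac{h_j-\bar h_j}{j-1}\ge0.
\label{eq:area}
\end{equation}

Suppose $h_j>\varepsilon/3$, and put
$\gamma=\kappa\varepsilon^2/144$, where we may assume
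$\varepsilon\le1$. Call $e\in S$ \emph{undecided} for $G$ if
\[
\gamma\le\mu(X_e=1\mid\chi_G,G_{S^c})\le1-\gamma.
\]
Any other bit has posterior entropy at most
$\gamma\log(\mathrm e/\gamma)\le2\sqrt\gamma\le\varepsilon/6$. So $e$
is undecided with probability at least $\varepsilon/6\ge\gamma$, over
the choice of $G$, $S$ and $e$.

Fix $S$ and draw a cube from $\mu_\square$. All its graphs share $X$.
Let $\cR$ be the cube with $X$ deleted. We apply
Lemma~\ref{lem:entropy} with the $s$ observations
$Y_\omega=\chi_{G^\omega}$. Let $\phi_\omega$ be the product of the
$\mu$-posteriors of the bits $X_e$ given
$(\chi_{G^\omega},G^\omega_{S^c})$. For the constant observation, let
$\phi_0$ be the law of $X$ under $\PP$. We estimate the terms of the
lemma in turn.

The set $U$ consists of the pairs undecided for every $G^\omega$.
Lemma~\ref{lem:double}(ii) and Jensen's inequality give
$\EE_S\theta\ge\gamma^s$.

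Under $\PP_\square$, the variables $X$ and $\cR$ are independent. By
Lemma~\ref{lem:double}(iii) and the chain rule,
$I(X;\cR)\le\Gamma_0\le s\log(1/\eta)$. Since $\cR$ determines
$G^\omega_{S^c}$,
\begin{align*}
H(X\mid Y_\omega,\cR)&=H(X\mid\cR)-H(Y_\omega\mid\cR)\\
&\ge H(X\mid Y_\omega,G^\omega_{S^c})-I(X;\cR).
\end{align*}
With Lemma~\ref{lem:double}(i), this yields
\[
\EE_S\Gamma_\omega\le j(h_j-\bar h_j)+s\log(1/\eta).
\]

Bounded relative entropy implies that the set $\mathcal G$ of
Proposition~\ref{prop:cube} also has $\mu_\square$-probability
$1-o(1)$. Therefore, uniformly in $S$ and $\mu$,
\[
H\bigl(X\mid(Y_\omega)_\omega,\cR\bigr)
\le\log2+n^{3/2}+o(1)N=o(n^2).
\]

Averaging Lemma~\ref{lem:entropy} over $S$ and using convexity in
$\theta$, we conclude that $h_j>\varepsilon/3$ implies
\begin{equation}
h_j-\bar h_j\ge c_0-\frac{o(n^2)}j,\quad
c_0=\frac1s\Bigl(\frac{\gamma^{s+1}}{\mathrm e}\Bigr)^{s+2}.
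\label{eq:gap}
\end{equation}
The constant $c_0$ does not depend on $\eta$.

Set $t_1=\frac12\mathrm e^{-1/c_0}$ and $j_0=\lceil2t_1N\rceil$. If
$\bar h_{j_0}>\varepsilon/3$, then \eqref{eq:gap} holds for every
$j\ge j_0$. Summing \eqref{eq:area} over $j_0<j\le N'$ gives
\[
\log2\ge(c_0-o(1))\log(N'/j_0)=1-o(1),
\]
which is false. Hence $\bar h_{j_0}\le\varepsilon/3$.

Now let $S$ range over all $j_0$-sets of pairs. The pairs meeting $\pi$
add at most $2n\log2$ to the entropy, so the average residual entropy
is at most $\varepsilon j_0/2$. The monotonicity in \eqref{eq:area}
holds equally for subsets of all $N$ pairs, so the bound
$\varepsilon j/2$ holds at every size $j\le j_0$. A mask of rate
$t\le t_1$ has more than $j_0$ pairs with probability
$\mathrm e^{-\Omega(t_1n^2)}$. Its expected residual entropy is thus at
most $\varepsilon tN/2+o(1)\le\varepsilon tN$.
\end{proof}

\section{Discussion and Conclusion}
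\label{sec:discussion}

The bound of \cite{Shen} controls distortion by edits.
Theorem~\ref{thm:main} controls edits by agreement of the spectrum and
of the prompt, simultaneously for all reconstructions. A cospectral
mate of a typical graph must either be close to it or contradict a
proportionate number of revealed pairs.
Proposition~\ref{prop:precision} shows that this guarantee depends on
very fine digits of the eigenvalues. On large dense graphs, a
distortion known only to polynomially small tolerance cannot certify a
completion, even when every vertex degree is correct.

\paragraph{Limitations}
We do not prove the conjecture of van Dam and Haemers: recovery is
approximate, and most pairs are revealed. The constant $t_0$ is
effective but extremely small, so the theorem does not reach the keep
ratio $0.75$ of \cite{Shen}. Our prompt reveals non-edges as well as
edges, whereas the prompt there lists only edges. Sparse graphs are not
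covered. The proof gives no efficient method for finding a completion
with a prescribed spectrum.

\paragraph{Conclusion}
For almost every graph, the Laplacian spectrum alone, or the adjacency
spectrum alone, determines all but an $\varepsilon$ fraction of a
random set of $\Theta(n^2)$ withheld adjacencies. The distortion at
which $\EMD$ becomes a certificate of this recovery is
$\exp(-n^{1+o(1)})$.

\end{document}
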